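# A Floquet Criterion for Global Data-Driven Stabilization of Generic Bilinear Koopman Models with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a discrete-time bilinear model can be globally exponentially stabilized with inputs in a given compact neighborhood of zero. The result holds in any dimension and for any number of inputs, under an explicit genericity assumption. If the drift has ν unstable eigenvalues, stabilization is possible if and only if there are ν periodic inputs of the following kind, each satisfying a rank condition. For the j-th input, either the j-th and (j+1)-th Floquet multipliers have equal modulus, or the j-th multiplier has modulus one and a periodic orbit exists. If the criterion holds and the residual bounds are sufficiently small relative to the excitation of the data, a predictive controller for any data-consistent model stabilizes all consistent models. If it fails, no data and no controller achieve this. Finally, for single-input models with det(I−A) < 0 and B ≠ 0, no bounded rational feedback of any degree is globally and robustly stabilizing, even when the criterion holds.

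## I. Introduction

Koopman operator theory represents a nonlinear control-affine system by a bilinear model in a lifted state [1]. When the residual is bounded proportionally to the lifted state and the input, robust control of this model yields guarantees for the original system [2]. Building on [3], rational controllers that stabilize the model globally are computed by sum-of-squares (SOS) programming in [4]. Xie et al. [5] extend this design to all bilinear models consistent with measured data. These conditions are sufficient, and the dependence of their feasibility on the structure of the system is left open in [4]. They also use quadratic Lyapunov functions, which can be very restrictive for bilinear systems [6]. An infeasible program therefore does not reveal whether the stabilization problem has a solution.

Existing bilinear control theory answers this question only in special cases. Algebraic controllability tests in discrete time concern structured systems, for example those with a rank-one bilinear term [7] or without drift [8]. For homogeneous systems, which have no additive input term, stabilizability is described by Floquet and Lyapunov spectra [9]–[11]. For continuous-time systems with an additive term, [12] gives a sufficient condition that requires a controllable homogeneous part, and [13] relates control sets to periodic orbits and spectral properties. The additive term creates an obstruction of its own. A model can be stabilizable both near the origin and at infinity, and still have an invariant region from which the origin cannot be reached.

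In this work, we give a necessary and sufficient condition for global exponential stabilizability of generic bilinear models with compact input constraints. It requires one periodic input per unstable eigenvalue and places no restriction on the controller or on a Lyapunov function. To our knowledge, it is the first such characterization for inhomogeneous bilinear systems of arbitrary dimension. For these models and inputs, it determines when the set-membership problem of [5] is solvable with exciting data and sufficiently small residual bounds. We also prove that rational feedback fails on an open set of single-input models, including models for which the problem is solvable.

Section II states the problem. Section III derives the criterion, the data-driven controller and the obstruction to rational feedback. Section IV computes exact input thresholds in two examples, and Section V concludes.

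**Notation:** The eigenvalues of $W\in\mathbb R^{N\times N}$ are ordered as $|\lambda_1(W)|\ge\dots\ge|\lambda_N(W)|$, and $\lambda_{N+1}(W)=0$. We set $\pi_j(W)=\lambda_1(W)\cdots\lambda_j(W)$ and $\pi_0=1$. The number $\pi_j(W)$ is an eigenvalue of maximal modulus of the exterior power $\Lambda^jW$. The leading principal $j\times j$ minor is $D_j(W)$. A matrix is *split* if its eigenvalues are positive, distinct and different from one. Its unit eigenvectors, in the above order, are denoted by $e_1,\dots,e_N$. We write $\mathbb I_{[a,b]}=\{a,\dots,b\}$.

## II. Problem Setup

As in [5], consider an unknown system

$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad f(0)=0,\tag{1}$$

sampled with a zero-order hold. A known lifting $\Phi\in C^1(\mathbb R^n,\mathbb R^N)$ satisfies $\Phi(0)=0$ and contains $x$ among its components. The lifted state $z=\Phi(x)$ obeys

$$z_+=M(u)z+Bu+r,\qquad M(u)=A+\sum_{i=1}^m u_i\tilde B_i.\tag{2}$$

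Equivalently, $z_+=\Theta\zeta+r$, where $\Theta=[A\ \ B\ \ \tilde B_1\cdots\tilde B_m]$ and $\zeta=(z,u,u\otimes z)$. The input set $\mathbb U\subset\mathbb R^m$ is compact, is the closure of its interior, and contains $0$ in its interior.

**Assumption 1.** There are an unknown $\Theta_s$ and known $c_x,c_u>0$ such that, for all $x$ in a set $\mathbb X$ and all $u\in\mathbb U$, equation (2) holds with $\Theta=\Theta_s$ and

$$\|r\|\le c_x\|z\|+c_u\|u\|.\tag{3}$$

Lifted samples $(z^i,u^i,z^i_+)$ from $\mathbb X\times\mathbb U$, with regressors $\zeta^i$, define the consistent set

$$\Sigma=\{\Theta:\ \|z^i_+-\Theta\zeta^i\|\le c_x\|z^i\|+c_u\|u^i\|\ \ \forall i\in\mathbb I_{[1,T_f]}\},\tag{4}$$

which contains $\Theta_s$. A controller *robustly stabilizes* a set of models if there are $\Gamma\ge1$ and $\rho\in(0,1)$ such that

$$\|z_t\|\le\Gamma\rho^t\|z_0\|\qquad\forall t\ge0\tag{5}$$

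for each model in the set, each $z_0\in\mathbb R^N$ and each residual sequence satisfying (3). We ask when a controller with values in $\mathbb U$ robustly stabilizes $\Sigma$.

## III. Stabilizability and Data-Driven Controller Design

Sections III-A to III-C treat one model (2) with $r=0$. Section III-D returns to the set $\Sigma$, and Section III-E treats rational controllers.

### A. Regular input sequences

A *word* $w$ is a finite nonempty sequence of inputs from $\operatorname{int}\mathbb U$. Applying it gives an affine map $F_w(z)=M_wz+b_w$. The eigenvalues of $M_w$ are the Floquet multipliers of the periodic input that repeats $w$, and fixed points of $F_w$ correspond to periodic orbits.

A word is *invertible* if $\det M_w\ne0$. It is *regular* if, in addition, the derivative of $w\mapsto(M_w,b_w)$ has full rank $N(N+1)$ at $w$. This is an accessibility condition in the sense of [14], posed on the affine group.

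**Assumption 2.** The matrix $A$ is invertible and has no eigenvalue of modulus one, the pair $(A,B)$ is controllable, and a regular word exists.

We denote by $\nu$ the number of eigenvalues of $A$ of modulus greater than one. Invertibility and regularity are nonvanishing conditions on polynomials. Under Assumption 2, invertible words are therefore dense in $\mathbb U^k$ for every $k$, and regular words are dense for all large $k$. In particular, the assumption does not depend on $\mathbb U$.

**Lemma 1.** Let $A$ be invertible with eigenvalues $p_1,\dots,p_N$, put $p_{N+1}=1$, and let $B_1$ be the first column of $B$. Suppose that

- the ratios $p_i/p_l$ with $i\le N$, $l\le N+1$, $i\ne l$ are distinct and different from one;
- in a complex eigenbasis of $A$, the matrix $[\tilde B_1\ \ B_1]$ has no zero off-diagonal entry;
- $\operatorname{tr}(A^{-1}\tilde B_1)\ne0$.

Then $(A,B)$ is controllable and there is a regular word of length $N(N+1)$. Moreover, Assumption 2 holds for almost every $\Theta$.

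*Proof.* Controllability follows from the Hautus test. Use only the first input, and write affine maps as $(N+1)\times(N+1)$ matrices. One step is then $\hat A(I+uC)$, where $\hat A=\operatorname{diag}(A,1)$ and $C$ consists of $A^{-1}[\tilde B_1\ \ B_1]$ and a zero row.

Let $X_0$ be the set of invertible matrices $I+uC$ with $u\in\mathbb C$, and let $X_l=\hat A^{-l}X_0\hat A^l$. The invertible products of $k$ steps form the set $\hat A^kX_{k-1}\cdots X_0$. Let $Y_k$ be the Zariski closure of $X_{k-1}\cdots X_0$ in the complex affine group, with $Y_0=\{I\}$. These sets are irreducible and increasing, and $Y_{k+1}$ is the closure of $\hat A^{-1}Y_k\hat AX_0$. The sequence is constant after its first repetition, so it reaches its limit $Y$ by $k=N(N+1)$.

We have $\hat A^{-1}Y\hat A\subseteq Y$, with equality by dimension. Hence $YX_l\subseteq Y$ for all $l$, and so $YY\subseteq Y$. A closed submonoid of an algebraic group is a subgroup. The Lie algebra of $Y$ contains $C$ and is invariant under conjugation by $\hat A$. By the first two hypotheses, it contains every off-diagonal matrix unit of the affine Lie algebra in the eigenbasis. Together with $C$, whose trace is nonzero, these generate the whole affine Lie algebra.

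The map $w\mapsto(M_w,b_w)$ is therefore dominant for length $N(N+1)$. Its Jacobian determinant is a nonzero real polynomial in $w$, which gives a regular word. The hypotheses can be met with $A$ a diagonal matrix of distinct primes. Thus this determinant is also a nonzero polynomial in $(\Theta,w)$, and a regular word exists for almost every $\Theta$. The other conditions in Assumption 2 are generic as well. ∎

### B. Invariant cones and reachable sets

Assumption 2 holds throughout this subsection. Let $\mathcal S$ and $\mathcal S^\circ$ be the sets of maps $F_w$ of invertible and regular words, respectively. Let $\mathcal G$ and $\mathcal G^\circ$ be the sets of their linear parts. By the submersion theorem, $\mathcal S^\circ$ and $\mathcal G^\circ$ are open. Composing an element of $\mathcal S^\circ$ with one of $\mathcal S$, in either order, gives an element of $\mathcal S^\circ$.

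We repeatedly use the following correction. If $y_k\to c\ne0$ and $y_k'\to Gc$, then

$$G_k=G+(y_k'-Gy_k)y_k^\top/\|y_k\|^2\quad\text{satisfies}\quad G_ky_k=y_k',\quad G_k\to G.\tag{6}$$

The next two lemmas are elementary forms of ideas from the theory of semigroups with interior points [9], [15] and of products of proximal matrices [16].

**Lemma 2.** Let $\mathcal O$ be a nonempty open semigroup of invertible real matrices.

(a) For each $W\in\mathcal O$, some element of $\mathcal O$ has the eigenvalues $|\lambda_i(W)|^k$ for an integer $k\ge1$. Hence $\mathcal O$ contains a split matrix that inherits each strict inequality between $|\lambda_j(W)|$ and $1$.

(b) If $\mathcal O$ contains matrices with $|\lambda_j|<1$ and with $|\lambda_j|>1$, it contains one with $|\lambda_j|=1$.

(c) Let $j<N$, let $H\in\mathcal O$ be split, and let $X\in\mathcal O$ satisfy $D_j(X)=0$ in the eigenbasis of $H$. Then $\mathcal O$ contains a matrix with $|\lambda_j|=|\lambda_{j+1}|$.

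(d) Let $K$ be any invertible matrix with $d$ eigenvalues outside the unit circle and none on it. For each $X$ in a dense set of matrices, the same is true of $K^kX$ for all large $k$.

*Proof.* (a) In a real Schur form, move the arguments of the nonreal eigenvalues slightly to rational multiples of $\pi$, keeping their moduli. Then take a suitable power. The result can be triangularized over $\mathbb R$, and a small change of its diagonal makes it split.

(b) Choose split $H_\pm\in\mathcal O$ with $\lambda_j(H_-)<1<\lambda_j(H_+)$. After rescaling $H_+$ slightly and taking powers, we may assume $\lambda_j(H_+)\lambda_j(H_-)=1$. The matrices $\Lambda^iH_\pm^k/\pi_i(H_\pm)^k$ converge to rank-one projections $P_i^\pm$.

If $H_-$ is replaced by $QH_-Q^{-1}$, then $c_i=\operatorname{tr}(P_i^+P_i^-)$ is rational in $Q$, and it equals one when $Q$ aligns the two eigenbases. Choosing $Q$ close to $I$, we may thus assume that all $c_i$ are nonzero. Continuity of eigenvalues gives

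$$\frac{\pi_i(H_+^kH_-^k)}{\pi_i(H_+)^k\,\pi_i(H_-)^k}\to c_i,\qquad\text{so that}\qquad\lambda_j(H_+^kH_-^k)\to\frac{c_j}{c_{j-1}}\ne0,$$

where $c_0=1$. Therefore $t_k=|\lambda_j(H_+^kH_-^k)|^{-1/k}\to1$. For large $k$, the matrix $(t_kH_+)^kH_-^k$ lies in $\mathcal O$ and has $|\lambda_j|=1$.

(c) Choose $X_\pm$ in a ball around $X$ contained in $\mathcal O$, with $D_j(X_-)<0<D_j(X_+)$. As in (b), $\pi_j(H^kX_\pm)/\pi_j(H)^k\to D_j(X_\pm)$. If $|\lambda_j|>|\lambda_{j+1}|$ held throughout $\mathcal O$, then $\pi_j$ would be real, continuous and nonzero on the segment from $H^kX_-$ to $H^kX_+$. For large $k$, it has opposite signs at the endpoints, a contradiction.

(d) Write $K=\operatorname{diag}(K_u,K_s)$ with unstable block $K_u$, and let the corresponding block $X_{uu}$ be invertible. Multiply the first block row of $\lambda I-K^kX$ by $K_u^{-k}$. The determinant of the resulting matrix converges to $\det(-X_{uu})\lambda^{N-d}$, uniformly on the closed unit disc. Rouché's theorem gives the claim. ∎

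An *invariant cone* is a closed set $\mathcal C\subseteq\mathbb R^N$ that contains a nonzero vector and satisfies $\mathbb R\mathcal C=\mathcal C$ and $\mathcal G\mathcal C\subseteq\mathcal C$. It need not be convex. Let $q(\mathcal C)$ be the largest dimension of a subspace contained in $\mathcal C$. For $v\ne0$, the closure $\mathcal C_v$ of $\mathbb R\mathcal Gv$ is an invariant cone.

**Lemma 3.** Let $\mathcal C$ be an invariant cone and $q=q(\mathcal C)$.

(a) If $W\in\mathcal G^\circ$ and $Wv=\lambda v$ with $0\ne v\in\mathcal C$, then $v\in\operatorname{int}\mathcal C$ and $|\lambda_q(W)|\le|\lambda|$.

(b) For split $H\in\mathcal G^\circ$, the eigenvector $e_j$ lies in $\mathcal C$ if and only if $j\le q$.

(c) Every $W\in\mathcal G^\circ$ satisfies $|\lambda_q(W)|>|\lambda_{q+1}(W)|$.

(d) If $0\ne c\in\mathcal C_v$ and $G\in\mathcal G^\circ$, some element of $\mathcal G^\circ$ maps $v$ into $\mathbb RGc$. In particular, $\mathcal G^\circ v$ meets every subspace of codimension less than $q(\mathcal C_v)$.

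*Proof.* (a) The set $\lambda^{-1}\mathcal G^\circ v\subseteq\mathcal C$ is open and contains $v$. Let $E$ be the invariant subspace of $W$ for the eigenvalues of modulus greater than $|\lambda|$. For $y\in E$, the vectors $v+\lambda^kW^{-k}y$ converge to $v$, so they lie in $\mathcal C$ for large $k$. Applying $\lambda^{-k}W^k$ gives $v+y\in\mathcal C$. By scaling and closedness, $\mathbb Rv\oplus E\subseteq\mathcal C$. Hence $\dim E<q$.

(b) Necessity follows from (a). Conversely, let $V\subseteq\mathcal C$ be a subspace of dimension $j$. By openness, some $G\in\mathcal G^\circ$ maps $V$ to a complement of $\operatorname{span}(e_{j+1},\dots,e_N)$. Then $GV$ contains a vector $y\in e_j+\operatorname{span}(e_{j+1},\dots,e_N)$, and $\lambda_j(H)^{-k}H^ky\to e_j$.

(c) This is trivial for $q=N$. Otherwise, suppose that equality holds for some $W$. Lemma 2(a) and a small perturbation give $H_0\in\mathcal G^\circ$ that is upper triangular in some basis and has the following form. Its diagonal entries are positive, different from one, and strictly decreasing except for a common value $\lambda$ in positions $q$ and $q+1$. Its $(q,q+1)$ entry is nonzero. The eigenspace for $\lambda$ is then a line $\mathbb Rv$ with $\|v\|=1$.

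Adding a small $\delta>0$ to the $(q,q)$ entry gives a split matrix in $\mathcal G^\circ$. As $\delta\to0$, its eigenvectors $e_q$ and $e_{q+1}$ accumulate only at $\pm v$. Thus $v\in\mathcal C$ by (b), and $v\in\operatorname{int}\mathcal C$ by (a). Hence $e_{q+1}\in\mathcal C$ for small $\delta$, contradicting (b).

(d) Write $c=\lim t_kW_kv$ with $W_k\in\mathcal G$, and apply (6) with $y_k=t_kW_kv$ and $y_k'=Gc$. For large $k$, the matrix $G_kW_k$ has the required property. The last claim follows because $G\mathcal C_v$ contains a subspace of dimension $q(\mathcal C_v)$. ∎

We now take the additive input term into account. A set has *reach* $d$ if it meets every affine subspace of codimension at most $d$. Every nonempty set has reach $0$.

**Lemma 4.** Let $R\subseteq\mathbb R^N$ be nonempty and open with $\mathcal SR\subseteq R$, and let $j\in\mathbb I_{[1,N]}$.

(a) Suppose $R$ has reach $j-1$. If $g\in\mathcal S^\circ$ has a fixed point $p$ and its linear part satisfies $|\lambda_j|<1$, then $p\in R$.

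(b) If $g\in\mathcal S$ has a fixed point $p\in R$ and its linear part satisfies $|\lambda_j|>1$, then $R$ has reach $j$.

(c) Suppose $R$ has reach $j-1$ and $j\le\nu$. If some element of $\mathcal G^\circ$ satisfies $|\lambda_j|=|\lambda_{j+1}|$, then $R$ has reach $j$.

*Proof.* (a) The stable affine subspace of $g$ through $p$ has codimension at most $j-1$, so it meets $R$. Iterating $g$ gives points $z\in R$ arbitrarily close to $p$. For $z$ close enough, the map $g(\cdot)+p-g(z)$ lies in $\mathcal S^\circ$ and sends $z$ to $p$.

(b) Since $R$ is open and invariant, it contains $p+E$, where $E$ is the unstable subspace of the linear part and $\dim E\ge j$. Let $y+L$ have codimension at most $j$. Choose $g'\in\mathcal S^\circ$ whose linear part $G'$ satisfies $G'E+L=\mathbb R^N$. Then $g'(p+E)\subseteq R$ meets $y+L$.

(c) Let $\mathcal C$ be the set of limits of sequences $t_kz_k$ with $z_k\in R$ and real $t_k\to0$. It is closed and invariant under scalars and under $\mathcal G$.

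By Lemma 2(d) with $K=A$ and Lemma 2(a), there is $h\in\mathcal S^\circ$ with split linear part $H$ and $\lambda_j(H)>1$. Let $p$ be its fixed point. The set $R$ contains a point $p+v$ with $v\in\operatorname{span}(e_j,\dots,e_N)$. By openness, we may assume that the coefficient $v_j$ of $e_j$ is nonzero. Then $\lambda_j(H)^{-k}h^k(p+v)\to v_je_j$, so $\mathcal C$ is an invariant cone containing $e_j$. Lemma 3(b) gives $q(\mathcal C)\ge j$, and Lemma 3(c) excludes equality.

Let $y+L$ have codimension at most $j$, and fix a map $z\mapsto Gz+b$ in $\mathcal S^\circ$. Since $q(\mathcal C)>j$, there is a nonzero $c=\lim t_kz_k\in\mathcal C$ with $Gc\in L$. By (6), there are $G_k\to G$ with $G_k(t_kz_k)=Gc+t_k(y-b)$. For large $k$, the point $G_kz_k+b=y+Gc/t_k$ lies in both $R$ and $y+L$. ∎

### C. Stabilizability criterion for bilinear systems

A regular word $w$ is *$j$-critical* if at least one of the following holds:

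- **(C1)** $|\lambda_j(M_w)|=|\lambda_{j+1}(M_w)|$.
- **(C2)** $|\lambda_j(M_w)|=1$, and $F_w$ has a fixed point.

**Theorem 1.** Suppose that Assumption 2 holds. For the model (2) with $r=0$, the following are equivalent.

(i) There are $\Gamma\ge1$ and $\rho\in(0,1)$ such that every $z_0\in\mathbb R^N$ admits inputs in $\mathbb U$ for which (5) holds.

(ii) For each $j\in\mathbb I_{[1,\nu]}$, there is a $j$-critical word.

*Proof.* Steps 1–3 show that (ii) implies (i). Steps 4–6 show the converse.

*Step 1: Every state can be steered toward the origin.* Fix $z_0$ and let $R=\mathcal S^\circ z_0$. This set is open and invariant, and it has reach $0$. Suppose it has reach $j-1$ for some $j\le\nu$, and let $w$ be $j$-critical.

In case (C1), Lemma 4(c) gives reach $j$. In case (C2), let $p$ be a fixed point of $F_w$. The maps $z\mapsto p+tM_w(z-p)$ lie in $\mathcal S^\circ$ for $t$ close to one. Lemma 4(a) with $t<1$ gives $p\in R$, and Lemma 4(b) with $t>1$ then gives reach $j$.

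By induction, $R$ has reach $\nu$ and meets the stable subspace of $A$. From there, the zero input drives the state to the origin.

*Step 2: Every direction can be contracted.* We show that

$$\inf_{W\in\mathcal G}\|Wv\|=0\qquad\forall v\ne0.\tag{7}$$

Let $q=q(\mathcal C_v)$. We first find $W\in\mathcal G$ with $|\lambda_q(W)|<1$. If $q>\nu$, take $W=A$. If $q\le\nu$, a $q$-critical word $w$ must satisfy (C2) by Lemma 3(c), and we take $W=tM_w$ with $t$ slightly below one. By Lemma 3(d), $v$ can be mapped into the stable subspace of $W$. This proves (7).

*Step 3: Uniform bounds.* We claim that there are $\ell$ and $\beta$ such that each $z$ admits a word $w$ of length at most $\ell$ with

$$\|F_w(z)\|\le\|z\|/4,\qquad\|u\|\le\beta\|z\|\ \text{ for all entries }u\text{ of }w.\tag{8}$$

For small $z$, apply an $N$-step deadbeat input for $(A,B)$ that depends linearly on $z$. Then $F_w(z)=O(\|z\|^2)$. For large $z$, use (7) and compactness of the unit sphere to select finitely many words such that each unit vector $v$ satisfies $\|M_wv\|<1/8$ for one of them. Their offsets $b_w$ are bounded, so (8) follows. On the remaining compact annulus, Step 1 and continuity give finitely many words with the required contraction. Away from the origin, the input bound holds because $\mathbb U$ is compact.

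Along these words, the states are bounded by a constant times $\|z\|$. Concatenating them proves (i).

*Step 4: A contracting multiplier.* Now assume (i), and fix $k$ with $\Gamma\rho^k\le1/4$. Apply (i) to $z_0=tv$ with $\|v\|=1$ and $t$ large. Since $b_w$ is bounded on $\mathbb U^k$, some $w\in\mathbb U^k$ satisfies $\|M_wv\|<1/2$. By density, we may take $w$ to be an invertible word. Iteration gives (7).

Fix a split $H\in\mathcal G^\circ$ with eigenbasis $e_1,\dots,e_N$, and put $q=q(\mathcal C_{e_1})$. Every invariant cone contains $e_1$ by Lemma 3(b). Lemma 3(d) with $G=H$ then shows that each $v\ne0$ is mapped into $\mathbb Re_1$ by some element of $\mathcal G^\circ$. By (6) and compactness of the sphere, these elements can be chosen with uniformly bounded norm.

First contract $e_1$ using (7), and then return it to $\mathbb Re_1$. This gives $W\in\mathcal G^\circ$ with $We_1=\lambda e_1$ and $|\lambda|<1$. By Lemma 3(a), $|\lambda_q(W)|<1$.

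*Step 5: Indices $j<q$.* By Lemma 3(d), some $X\in\mathcal G^\circ$ maps $e_1$ into $\operatorname{span}(e_{j+1},\dots,e_N)$. Then $D_j(X)=0$ in the eigenbasis of $H$, and Lemma 2(c) gives a word satisfying (C1).

*Step 6: Indices $q\le j\le\nu$.* Let $\mathcal O$ be the set of linear parts of the maps in $\mathcal S^\circ$ that fix the origin. It is an open semigroup with $A\mathcal O\subseteq\mathcal O$. To see that it is nonempty, apply a regular word with very small entries to the origin. By controllability of $(A,B)$ and the implicit function theorem, a second word with small entries returns the state to the origin. This second word is invertible because $A$ is. Lemma 2(d) with $K=A$ now shows that $\mathcal O$ contains a matrix with $|\lambda_j|>1$.

By Step 4 and Lemma 2(a), there is $h\in\mathcal S^\circ$ with split linear part $K$ and $\lambda_j(K)<1$. Let $p$ be its fixed point. We connect $p$ with the origin in both directions.

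- By (i) and density, invertible words bring $p$ arbitrarily close to the origin. Follow such a word by a map in $\mathcal S^\circ$ that fixes the origin, with its offset slightly corrected. This gives $g_1\in\mathcal S^\circ$ with $g_1(p)=0$.
- The set $\mathcal S^\circ0$ contains the origin. It has reach $\nu$ by Lemma 4(b), applied to $z\mapsto Az$. By Lemma 4(a), it contains $p$. This gives $g_2\in\mathcal S^\circ$ with $g_2(0)=p$.

The map $g_1h^kg_2$ fixes the origin. Its linear part $G_1K^kG_2$ is similar to $K^kG_2G_1$. We may perturb $G_1$ in $g_1(z)=G_1(z-p)$ so that Lemma 2(d) applies to $X=G_2G_1$. Hence $\mathcal O$ also contains a matrix with $|\lambda_j|<1$. By Lemma 2(b), it contains one with $|\lambda_j|=1$. The corresponding word fixes the origin and satisfies (C2). ∎

**Remark 1.** The criterion reduces a statement about all initial states to $\nu$ finite input sequences. Each is checked by an eigenvalue computation and rank tests. In the following common case, no rank test on the word is needed. Suppose that, for some word, $\lambda_j$ and $\lambda_{j+1}$ are nonreal conjugates and no other multiplier has their modulus. This property holds for arbitrarily long repetitions of the word and persists under perturbation. By density, a $j$-critical word exists. Stabilizability can thus sometimes be read off the root locus of $M(u)$. We do not bound the length of critical words in general, so Theorem 1 is not a decision procedure.

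**Remark 2.** Steps 2 and 4 correspond to the Floquet theory of homogeneous systems [9]–[11]. Fixed points of interior semigroup elements are also used in [13]. The additional ingredients here are the induction on the reach and its converse in Steps 5 and 6.

The proof uses only that the model has the form $z_+=M(u)z+b(u)$, with $M,b$ real analytic on $\mathbb R^m$ and $b(0)=0$. With $A=M(0)$ and $B=Db(0)$ in Assumption 2, it therefore also covers exactly sampled continuous-time bilinear systems.

For sufficiently large inputs, critical words can be forced by topology, an approach used for controllability on Lie groups in [17]. Let $a_m=2^{\varphi(m)}$, where $\varphi(m)$ counts the integers in $\mathbb I_{[1,m]}$ congruent to $0,1,2$ or $4$ modulo $8$. Thus $a_1,\dots,a_4=2,4,4,8$. We use the theorem of Adams, Lax and Phillips [18]: if a linear map $\mathbb R^{m+1}\to\mathbb R^{j\times j}$ has invertible values at all nonzero points, then $a_m$ divides $j$.

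**Corollary 1.** Suppose that Assumption 2 holds, that $\nu<\min\{a_m,N\}$, and that $sA+\sum_iu_i\tilde B_i$ has rank at least $\nu$ for all $(s,u)\ne0$. Then statement (i) holds whenever $\mathbb U$ contains a sufficiently large ball around zero. If $\nu<a_m$ and $N\ge\nu+\sqrt m$, this applies to almost every model with $\nu$ unstable eigenvalues.

*Proof.* Allow words with entries in $\mathbb R^m$. Fix $j\le\nu$ and work in the eigenbasis of a split $H\in\mathcal G^\circ$. By [18], there is $M_*=sA+\sum_iu_i\tilde B_i$ with $(s,u)\ne0$ and $D_j(HM_*H)=0$.

The polynomial $(G,G')\mapsto D_j(GM_*G')$ is nonzero because $\operatorname{rank}M_*\ge j$. It is affine in each entry and hence harmonic, so it takes both signs arbitrarily close to $(H,H)$. Both signs persist if $M_*$ is replaced by a nearby invertible matrix $s'M(u')$. The intermediate value theorem gives $X=GM(u')G'\in\mathcal G^\circ$ with $D_j(X)=0$, and Lemma 2(c) gives a $j$-critical word. The finitely many inputs in these words lie in a ball, so Theorem 1 applies.

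For the last claim, matrices of rank less than $\nu$ have codimension $(N-\nu+1)^2>m$. A generic subspace of dimension $m+1$ meets them only at zero. Lemma 1 completes the proof. ∎

### D. Data-driven controller design

Let $Z=[\zeta^1\cdots\zeta^{T_f}]$. If $Z$ has full row rank, define

$$\eta=c\left(1+\frac{2\|Z\|_F}{\sigma_{\min}(Z)}\right),\qquad c=\sqrt{c_x^2+c_u^2}.$$

Choose any $\hat\Theta\in\Sigma$, which is a convex feasibility problem. For a horizon $T$, let

$$V(z)=\min_{u_0,\dots,u_T\in\mathbb U}\ \sum_{t=0}^T\big(\|z_t\|+\|u_t\|\big),\qquad z_0=z,\quad z_{t+1}=\hat\Theta\zeta_t.\tag{9}$$

Let $\kappa(z)$ be the first input of a minimizer.

**Theorem 2.** Suppose that Assumption 1 holds and that $\Theta_s$ satisfies Assumption 2.

(a) If condition (ii) fails for $\Theta_s$, no static or dynamic controller with values in $\mathbb U$ robustly stabilizes $\Sigma$, for any data and any $c_x,c_u$.

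(b) If condition (ii) holds for $\Theta_s$, then for every sufficiently large $T$ there is $\varepsilon>0$, depending only on $\Theta_s$, $\mathbb U$ and $T$, with the following property. Whenever $Z$ has full row rank and $\eta\le\varepsilon$, the feedback $\kappa$ robustly stabilizes $\Sigma$. Moreover, the sampled states of (1) under $u=\kappa(\Phi(x))$ satisfy $\|x_t\|\le\Gamma\rho^t\|\Phi(x_0)\|$, provided $\mathbb X$ contains the closed ball of radius $\Gamma\|\Phi(x_0)\|$ around zero.

*Proof.* Part (a) follows from Theorem 1, since $\Theta_s\in\Sigma$ and $r=0$ is admissible.

For (b), any two models in $\Sigma$ satisfy $\|(\Theta-\hat\Theta)Z\|_F\le2c\|Z\|_F$ by (4). Hence $\|\Theta-\hat\Theta\|\le\eta-c$, and each admissible successor satisfies

$$\|z_+-\hat\Theta\zeta\|\le\eta\|\zeta\|\le\eta(1+\bar u)(\|z\|+\|u\|),\qquad\bar u=\max_{u\in\mathbb U}\|u\|.\tag{10}$$

Apply the words in (8), constructed for $\Theta_s$, to a nearby model $\hat\Theta$. The final state changes by at most a constant times $\|\hat\Theta-\Theta_s\|\|z\|$. These words therefore halve the norm for all $\hat\Theta$ in a bounded neighborhood $\mathcal N$ of $\Theta_s$. By concatenation, there is $\gamma$ such that, for these models, each $z$ admits an infinite input sequence of total cost at most $\gamma\|z\|$. Thus $\|z\|\le V(z)\le\gamma\|z\|$. As a minimum of uniformly Lipschitz functions, $V$ has a global Lipschitz constant $L_V$, uniform over $\mathcal N$.

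We now use the horizon argument of [19]. Along a minimizer of (9), some $t\in\mathbb I_{[1,T]}$ satisfies $\|z_t\|\le\gamma\|z\|/T$. Starting from $z_1$, follow the minimizer to $z_t$ and continue with the infinite sequence. For $T\ge2\gamma^2$, this gives

$$V(z_1)\le V(z)-\tfrac12\|z\|-\|\kappa(z)\|.$$

Choose $\varepsilon$ so that $\mathcal N$ contains the closed $\varepsilon$-ball around $\Theta_s$ and $L_V\varepsilon(1+\bar u)\le1/4$. Then (10) yields

$$V(z_+)\le V(z)-\tfrac14\|z\|\le\Big(1-\frac1{4\gamma}\Big)V(z),$$

which proves (5) with $\Gamma=\gamma$. Since $\|x\|\le\|\Phi(x)\|$, induction shows that the sampled states of (1) remain in $\mathbb X$ and satisfy the stated bound. ∎

**Remark 3.** Theorem 2 settles solvability for small residual bounds. It does not compute the largest tolerable bounds, and (9) is nonconvex in general. Part (a) concerns the global problem in the lifted space and does not say that the plant (1) is unstabilizable. Exact lifts with $N>n$ and an invariant image $\Phi(\mathbb R^n)$ have no regular word and are not covered.

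### E. An obstruction to rational controllers

The feedback in Theorem 2 may be discontinuous. The next result shows that it cannot in general be replaced by a rational one. Its sign argument resembles the odd-number limitation of delayed feedback [20].

**Theorem 3.** Let $m=1$, $B\ne0$, $\det(I-A)<0$ and $c_x>0$. Let $\kappa$ be a quotient of real polynomials whose denominator has no zero in $\mathbb R^N$. If $\kappa$ is bounded, or if $\tilde B_1$ is invertible, then $\kappa$ does not robustly stabilize (2).

*Proof.* Suppose it does. By (5), $\|Az+(B+\tilde B_1z)\kappa(z)\|\le\Gamma\|z\|$ for all $z$. Hence $\kappa(0)=0$, and $\kappa$ is bounded in both cases. With $K=D\kappa(0)$, the matrix $A+BK$ is Schur stable, so $\det(I-A-BK)>0$.

Consider the curve of open-loop equilibria and the feedback mismatch along it,

$$z(u)=(I-M(u))^{-1}Bu,\qquad\psi(u)=\kappa(z(u))-u.$$

The function $\kappa(z(u))$ is rational and bounded. It therefore extends continuously to all of $\mathbb R$, including the poles of $z(u)$. We have $\psi(0)=0$ and

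$$\psi'(0)=K(I-A)^{-1}B-1=-\frac{\det(I-A-BK)}{\det(I-A)}>0,$$

whereas $\psi(u)\to-\infty$ as $u\to\infty$. Thus $\psi(u_*)=0$ for some $u_*>0$.

The identity $(I-M(u))z(u)=Bu$ shows that $\|z(u)\|$ is bounded away from zero near $u_*$. With $r=0$, the closed-loop successor of $z(u)$ is $z(u)+(B+\tilde B_1z(u))\psi(u)$. For $u\ne u_*$ sufficiently close to $u_*$, the second term has norm at most $c_x\|z(u)\|$. An admissible residual cancels it and makes $z(u)\ne0$ an equilibrium, contradicting (5). ∎

**Remark 4.** Consider single-input models with $N\ge2$ whose drift has one eigenvalue greater than one and all others inside the unit circle. By Corollary 1 and Theorem 2, almost every such model can be robustly stabilized, given sufficiently large inputs and sufficiently small $\eta$. By Theorem 3, almost none can be robustly stabilized by a rational feedback. For almost all of these models, the global SOS programs of [4], [5] are therefore infeasible for every degree and every denominator.

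## IV. Examples

In both examples, $\mathbb U=[-\bar u,\bar u]$.

First, consider

$$z_+=az+(1+z)u,\qquad a>1.$$

Assumption 2 holds by Lemma 1. In the coordinate $y=z+1$, one step is $y_+=(a+u)y-(a-1)$, and direct differentiation shows that every invertible word of length at least two is regular.

If $\bar u\le a$, each word has a positive multiplier and a negative offset in this coordinate. A word with multiplier one then has no fixed point, so no critical word exists. If $\bar u>a$, take the input $-a-a^{-k}$ followed by $k$ zeros. For large $k$, this is a word with multiplier $-1$, and it satisfies (C2).

The model is therefore globally exponentially stabilizable exactly when $\bar u>a$. Its homogeneous part is already stabilizable for $\bar u>a-1$, and the origin is locally stabilizable for every $\bar u>0$. The fixed-point requirement in (C2) accounts for the difference.

Second, consider the Euler discretization of $\ddot x=(1+u)x+u$ with step $\tau\in(0,1)$:

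$$A=\begin{bmatrix}1&\tau\\ \tau&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \tau\end{bmatrix},\qquad\tilde B_1=\begin{bmatrix}0&0\\ \tau&0\end{bmatrix}.$$

The matrix $A$ has eigenvalues $1\pm\tau$ with eigenvectors $(1,\pm1)$, and $\operatorname{tr}(A^{-1}\tilde B_1)=-\tau^2/(1-\tau^2)$. Lemma 1 applies, and $\nu=1$.

The eigenvalues of $M(u)$ are $1\pm\tau\sqrt{1+u}$. If $\bar u>1$, they are nonreal for some $u\in\operatorname{int}\mathbb U$, so Remark 1 gives a critical word. If $\bar u\le1$, then $M(u)\ge I$ entrywise on $\mathbb U$, and the necessary condition (7) fails for $v=(1,1)$.

This model is thus globally exponentially stabilizable exactly when $\bar u>1$. Since $\det(I-A)=-\tau^2<0$, no rational feedback with values in $\mathbb U$ stabilizes it robustly, however large $\bar u$ is.

## V. Conclusion

For generic bilinear models with compact input constraints, global exponential stabilizability is equivalent to the existence of one critical periodic input per unstable eigenvalue. The same condition determines whether all data-consistent models can be stabilized when the residual bounds are sufficiently small relative to the excitation. A predictive controller succeeds in all of these solvable cases, whereas rational feedback can fail at every degree. Bounds on the length of critical words and on the tolerable residual remain open.
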